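# Unbiasedness and consistency of independence tests based on regularized canonical correlation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of independence between $x:p_1\times1$ and $y:p_2\times1$ that reject for large ridge-regularized canonical correlation coefficients $r_i$ presume that dependence makes these coefficients larger. This paper asks whether it does. For sample size $n>p_2$, we study the statistics $\sum_i\{(1-r_i^2)^{-\beta}-1\}/\beta$, $\beta\ge-1$. They include the regularized Pillai ($\beta=-1$), Wilks ($\beta=0$) and Lawley–Hotelling ($\beta=1$) statistics. Critical values come either from the null law with the true covariance matrix of $x$ or from random rotations.

For Gaussian data with dimensions proportional to $n$, a fixed ridge and bounded covariance of $x$, the answer changes exactly at $\beta=0$. If $-1\le\beta\le0$, both tests are consistent whenever the total variance of $x$ explained by $y$ diverges. For every $\beta>0$, and for the largest root, there are dimension ratios and alternatives against which the power tends to zero, although $p_2$ population canonical correlations are as close to one as desired.

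At $\beta=0$ there is also a finite sample theorem. If $x$ is a linear function of $y$ plus independent Gaussian noise, the rotation test has exact level and is strictly unbiased, for every $p_1$, every ridge and every unknown nonsingular noise covariance.

## 1. Introduction

When the number of variables is of the same order as the sample size, sample covariance matrices are ill-conditioned or singular, and classical multivariate tests are often repaired by adding a ridge. The null distributions of the repaired statistics are now well understood. Much less is known about whether they keep the most basic property of the classical tests: that rejection is more likely when the null hypothesis is false.

We study this for the problem

$$\mathbb H_0:\ x\text{ and }y\text{ are independent}\qquad\text{against}\qquad\mathbb H_1:\ x\text{ and }y\text{ are dependent}.$$

Collect $n$ observations in $X:p_1\times n$ and $Y:p_2\times n$, and let $P_y$ be the orthogonal projection onto the row space of $Y$. Yang and Pan [17] introduced the regularized sample canonical correlation coefficients. Their squares $1>r_1^2\ge\dots\ge r_{p_1}^2\ge0$ are the eigenvalues of

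$$T_{xy}=(XX^T+ntI)^{-1}XP_yX^T,\qquad t>0. \tag{1.1}$$

They proved a central limit theorem for $\sum_i\phi(r_i^2)$ under $\mathbb H_0$, with a centering determined by the covariance matrix $\Sigma_{xx}$ of $x$. They chose $\phi(\lambda)=\lambda$ for simplicity and on the evidence of simulations. Their power theorems assume that the statistic moves away from its null version.

Our question is in which direction it moves. *With the law of $x$ held fixed, does dependence make the regularized coefficients larger, and does the answer depend on $\phi$?* Consider the family

$$L_\beta=\sum_i\frac{(1-r_i^2)^{-\beta}-1}{\beta},\qquad L_0=-\sum_i\log(1-r_i^2),\qquad L_\infty=r_1^2, \tag{1.2}$$

with $-1\le\beta\le\infty$. Here $L_{-1}=\operatorname{tr}T_{xy}$ is $p_1$ times the statistic of [17]. The statistics $L_0$, $L_1$ and $L_\infty$ are regularized versions of those of Wilks, Lawley–Hotelling and Roy.

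Without the ridge, the choice of $\phi$ does not affect the answer. For Gaussian data with $t=0$ and $p_1+p_2\le n$, Perlman and Olkin [12] proved that every test which is monotone in the $r_i$ is unbiased. Their proof uses invariance under all nonsingular transformations of $x$, which the ridge destroys.

We show that the conclusion is lost as well. For every $\beta>0$, almost perfect dependence can push $L_\beta$ below its null range. For $-1\le\beta\le0$, strong dependence always pushes it above. At the boundary $\beta=0$, calibration by rotation gives a test with exact level that is strictly unbiased in finite samples. This test needs no estimate of $\Sigma_{xx}$, no sparsity assumption and no division of the sample.

For the finite sample theorem, we compare the spectrum of the whole sample with that of the residuals. The mean is moved along a path adapted to the noise covariance, and the resulting derivative is made nonnegative by reflecting one singular component at a time. For consistency, we turn the row space of $Y$ into a random subspace one principal angle at a time. The counterexample reduces to the limiting spectrum of an $F$-matrix.

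Some earlier work should be pointed out. For $t=0$, monotonicity of power for tests with convex acceptance regions goes back to Anderson and Das Gupta [1]. The recent preprint [14] obtains monotone power for all monotone tests in the classical analysis of variance. Śniady [13] compared the singular values of shifted Gaussian matrices with isotropic noise. Our path of means follows the drift of the Ornstein–Uhlenbeck semigroup that Hargé [6] used for the Gaussian correlation inequality.

The exact level of rotation tests is classical [7, 8]; what we add is unbiasedness. Ridge-regularized tests appear in [4, 9, 10, 11, 16], where power is studied asymptotically or numerically. We know of no earlier unbiasedness theorem for an exact test based on (1.1), and of no earlier example of the reversal.

Section 2 gives the assumptions and three comparison theorems. Section 3 defines the tests and treats finite samples. Section 4 determines the limiting power, and Section 5 gives two applications. The finite sample proofs are in Appendix A and the asymptotic proofs in Appendix B.

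## 2. Methodology and theory

A matrix is called *standard* if its entries are independent $N(0,1)$ variables. We use the following assumptions.

**Assumption 1.** $1\le p_2<n$ and $X=BY+\Sigma^{1/2}W$. Here $B$ and the positive definite matrix $\Sigma$ are deterministic, $W$ is standard and independent of $Y$, and $Y$ has rank $p_2$ almost surely. The null hypothesis is $B=0$.

**Assumption 2.** The columns of $Y$ are independent $N(0,\Sigma_{yy})$ vectors, with $\Sigma_{yy}$ positive definite.

Assumptions 1 and 2 together describe all nondegenerate centered Gaussian pairs with $p_2<n$. In that case

$$\Sigma_{xx}=\Sigma+\Omega,\qquad \Omega=B\Sigma_{yy}B^T=\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{yx},$$

and $\operatorname{tr}\Omega$ is the total variance of $x$ explained by $y$.

**Assumption 3.** As $n\to\infty$, $p_1/n\to c_1\in(0,\infty)$ and $p_2/n\to c_2\in(0,1)$. The ridge $t>0$ is fixed and the spectral norm $\|\Sigma_{xx}\|$ is bounded.

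**Remark 1.** If $Y$ has rank $n$, then $P_y=I$ and (1.1) does not involve $Y$, as noted in [10, Remark 3.1]. This is why we require $p_2<n$.

Put $\tau=nt$ and $m=n-p_2$. Given $Y$, choose an orthogonal matrix $(O_1,O_2)$ with $P_y=O_1O_1^T$. Under Assumption 1,

$$X_1:=XO_1=M+\Sigma^{1/2}W_1,\qquad X_2:=XO_2=\Sigma^{1/2}W_2,\qquad M=BYO_1, \tag{2.1}$$

where $(W_1,W_2)$ is standard and independent of $Y$. Since $YO_1$ is invertible, $M=0$ if and only if $B=0$.

We have $I-T_{xy}=(XX^T+\tau I)^{-1}(X_2X_2^T+\tau I)$. Hence the nonzero numbers $r_i^2/(1-r_i^2)$ are the nonzero eigenvalues of

$$U=X_1^T(X_2X_2^T+\tau I)^{-1}X_1. \tag{2.2}$$

Let $d\in\mathbb R^n$ and $\nu\in\mathbb R^m$ list the eigenvalues of $X^TX$ and $X_2^TX_2$ in decreasing order. Taking determinants gives

$$L_0=\sum_{i=1}^n\log(1+d_i/\tau)-\sum_{j=1}^m\log(1+\nu_j/\tau). \tag{2.3}$$

The first theorem says that a mean raises the total spectrum $d$ even when the residual spectrum $\nu$ is held fixed.

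**Theorem 2.1.** *Let $X_1,X_2$ be as in (2.1), with a deterministic $M$ and any positive definite $\Sigma$. Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be a bounded Borel function that is nondecreasing in each of its first $n$ arguments. Put $M_s=e^{s\Sigma^{-1}}M$. Then $s\mapsto\mathbb E_{M_s}F(d,\nu)$ is nondecreasing on $\mathbb R$. In particular,*

$$\mathbb E_MF(d,\nu)\ge\mathbb E_0F(d,\nu).$$

We next compare dependence with independence while keeping the law of $X$. Let $P^*$ be a uniformly distributed orthogonal projection of rank $p_2$ in $\mathbb R^n$, independent of $(X,Y)$. Let $L_\beta^*$ be (1.2) computed with $P^*$ in place of $P_y$. Under Assumptions 1 and 2, $L_\beta^*$ has the law that $L_\beta$ would have if $x$ and $y$ were independent with the same marginal laws.

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold. There are constants $c,C>0$, depending only on $c_1,c_2,t$ and the bound on $\|\Sigma_{xx}\|$, such that for all large $n$ and all $\beta\in[-1,0]$,*

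$$\mathbb EL_\beta-\mathbb EL_\beta^*\ge c\operatorname{tr}\Omega-C,\qquad \operatorname{Var}L_\beta+\operatorname{Var}L_\beta^*\le C.$$

For positive $\beta$, the comparison can be reversed.

**Theorem 2.3.** *Let $t>0$, $c_1\ge1$, $c_2\in(0,1)$ and $0<\beta\le\infty$. If $\beta<1/2$, suppose also that*

$$\Big(\frac{1+\sqrt{c_2}}{1-\sqrt{c_2}}\Big)^{2\beta}\cos(\pi\beta)<1, \tag{2.4}$$

*which holds for all small enough $c_2$. For every sufficiently large constant $\kappa$, there is a sequence of models satisfying Assumptions 1–3 with the following properties.*

*(a) The eigenvalues of the joint covariance matrix of $(x,y)$ are bounded away from zero and infinity. All $p_2$ squared population canonical correlations equal $1-1/\kappa$, and $\operatorname{tr}\Omega=t(\kappa-1)p_2$.*

*(b) There are numbers $\ell_n$ such that $\Pr(L_\beta\le\ell_n<L_\beta^*)\to1$.*

**Remark 2.** In the example, $x$ has slightly fewer than $m$ coordinates of very large variance, and $y$ almost determines $p_2$ further coordinates. Under independence, the two groups together exceed the $m$ residual degrees of freedom, which creates very large eigenvalues in (2.2). Dependence removes most of the second group from the residuals, and these eigenvalues disappear.

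## 3. Test statistics

Fix a level $\alpha\in(0,1)$. All our tests reject for large values of $L_\beta$.

### 3.1. Calibration by the marginal covariance matrix

Under Assumptions 1 and 2, the *marginal test* rejects when $L_\beta$ exceeds the $1-\alpha$ quantile of $L_\beta^*$. It requires $\Sigma_{xx}$ to be known, and its critical value is the one approximated by the central limit theorem of [17]. In finite samples it can be biased for every $\beta$.

**Proposition 1.** *Let $p_1=n\ge2$ and $p_2=1$. Let $\Sigma_{xx}$ be positive definite and not a multiple of the identity. There exist $t>0$, $\alpha\in(0,1)$ and an alternative satisfying Assumptions 1 and 2, with this $\Sigma_{xx}$, against which the marginal test has power less than $\alpha$ for every $\beta$.*

### 3.2. Calibration by rotation

The *rotation test* rejects when

$$\pi_\beta:=\Pr(L_\beta^*\ge L_\beta\mid X,Y)\le\alpha.$$

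It involves no unknown parameter.

**Theorem 3.1.** *Suppose that Assumption 1 holds, with any $p_1\ge1$ and any $t>0$. The rotation test based on $L_0$ satisfies, for every $\alpha\in(0,1)$,*

$$\Pr(\pi_0\le\alpha)=\alpha\quad\text{if }B=0,\qquad\qquad\Pr(\pi_0\le\alpha)>\alpha\quad\text{if }B\ne0.$$

*Moreover, if $B\ne0$, the power at $e^{s\Sigma^{-1}}B$ increases strictly from $\alpha$ to $1$ as $s$ runs over $\mathbb R$.*

**Remark 3.** Finitely many rotations suffice. Draw $N$ independent copies of $P^*$, with $\alpha(N+1)$ an integer. Reject if fewer than $\alpha(N+1)$ of them give $L_0^*\ge L_0$. Given the data, the rejection probability is $\Pr\{\mathrm{Bin}(N,\pi_0)<\alpha(N+1)\}$. This is strictly decreasing in $\pi_0$ and has integral $\alpha$ over $[0,1]$. By Theorem 3.1, this test also has exact level and is strictly unbiased.

**Remark 4.** When $p_2=1$, all the statistics (1.2) give the same test, so Theorem 3.1 covers the trace statistic of [17]. For $p_2\ge2$ and $-1\le\beta<0$, we have not settled whether the rotation test is unbiased in finite samples.

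## 4. The power under general alternatives

The next theorem locates the boundary between the consistent and the inconsistent members of (1.2). Part (a) makes no assumption on the rank or the direction of the dependence.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$, and consider either the marginal test or the rotation test based on $L_\beta$.*

*(a) Let $-1\le\beta\le0$. Under Assumptions 1–3, the power tends to one whenever $\operatorname{tr}\Omega\to\infty$.*

*(b) Let $0<\beta\le\infty$, and let $t,c_1,c_2$ be as in Theorem 2.3. Against the alternatives of that theorem, for which $\operatorname{tr}\Omega$ is of order $n$, the power tends to zero.*

In particular, Theorem 3.1 cannot be extended to any $\beta>0$. For the regularized Lawley–Hotelling and Roy statistics, the failure occurs for all $c_1\ge1$, $c_2\in(0,1)$ and $t>0$.

**Remark 5.** Up to scaling, the eigenvalues of (2.2) are those of the regularized $F$-matrix in [9, 10]. Those papers estimate critical values from the residual matrix, which reflects $\Sigma$ rather than $\Sigma_{xx}$. Part (b) does not apply to that calibration.

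## 5. Applications

### 5.1. Multivariate regression with nuisance covariates

Suppose that $X=BY+B'Z+\Sigma^{1/2}W$, where $Z$ has $k$ rows and $W$ is standard and independent of $(Y,Z)$. Suppose that the stacked matrix of $Y$ and $Z$ has rank $p_2+k<n$. Multiply on the right by an orthonormal basis of the kernel of $Z$. This gives Assumption 1 with sample size $n-k$, so Theorem 3.1 yields an exact and strictly unbiased test of $B=0$.

This covers centered data and the analysis of variance. For two samples, it gives an exact and strictly unbiased calibration of the regularized Hotelling statistic of [4] with a fixed ridge.

### 5.2. Two vectors of dimension larger than the sample size

Let $(x,y)$ be centered, nondegenerate and Gaussian, with $p_2\ge n\ge2$. Replace $y$ by $Gy$, where $G$ is an independent standard $k\times p_2$ matrix and $1\le k<n$. Given $G$, the new pair satisfies Assumption 1. If $\Sigma_{xy}\ne0$, then $\Sigma_{xy}G^T\neq0$ almost surely. The test of Theorem 3.1 is therefore exact and strictly unbiased here too.

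## Appendix A: Proofs of the finite sample results

### A.1. Proof of Theorem 2.1

We identify $X$ with $(X_1,X_2)$, which does not change $d$. Suppose first that $F$ is smooth with bounded gradient. Put $\Phi(s)=\mathbb E_{M_s}F(d,\nu)$, fix $s$, and let

$$\Theta=\Sigma^{-1}(M_s,0)=\frac{d}{ds}(M_s,0).$$

With $k=\min(p_1,n)$, write the singular value decomposition as $X=\sum_{i\le k}\sigma_ia_ib_i^T$. Almost surely $\sigma_1>\dots>\sigma_k>0$, so each summand is uniquely determined. Define

$$\xi_i=\sigma_i\,a_i^T\Theta b_i .$$

These variables have two roles.

First, when $X$ moves with velocity $\Theta$, the eigenvalue $d_i=\sigma_i^2$ has derivative $2\xi_i$. The vector $\nu$ does not move, because the last $m$ columns of $\Theta$ vanish.

Second, $\sum_j\xi_j=\operatorname{tr}(\Theta^TX)$. So the likelihood ratio of the mean $M_s$ to the mean $0$ is $C_s\exp(\sum_j\xi_j)$, with a constant $C_s>0$.

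Write $F_i=\partial F/\partial d_i\ge0$. The difference quotients of $F(d,\nu)$ in $s$ are locally bounded by a multiple of $1+\|X\|$. Dominated convergence gives

$$\Phi'(s)=2C_s\sum_{i\le k}\mathbb E_0\Big[F_i(d,\nu)\,\xi_i\,e^{\sum_j\xi_j}\Big]. \tag{A.1}$$

Consider the reflection

$$R_i(X)=X-2\sigma_ia_ib_i^T=X(I-2b_ib_i^T).$$

It preserves $X^TX$, and hence both $d$ and $\nu$. It changes the sign of $\xi_i$ and leaves the other $\xi_j$ unchanged.

It also preserves the law of $X$ when the mean is zero. To see this, let $O$ be an independent Haar orthogonal matrix, so that $XO$ has the law of $X$. Then $R_i(XO)=X(I-2b_ib_i^T)O$. Given $X$, the matrix $(I-2b_ib_i^T)O$ is again Haar. Hence $R_i(XO)$ has the law of $XO$, as claimed.

Averaging the $i$th term of (A.1) with its image under $R_i$ yields

$$\Phi'(s)=2C_s\sum_{i\le k}\mathbb E_0\Big[F_i(d,\nu)\,\xi_i\sinh(\xi_i)\,e^{\sum_{j\ne i}\xi_j}\Big]\ge0.$$

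It remains to remove the smoothness assumption. Mollification extends the result to bounded Lipschitz $F$. Call $A\subset\mathbb R^n\times\mathbb R^m$ increasing if $A+\mathcal K\subset A$, where $\mathcal K=[0,\infty)^n\times\{0\}$.

If $A$ is closed and increasing, the Lipschitz functions $(1-j\operatorname{dist}(\cdot,A))_+$ are nondecreasing in $d$ and converge to $1_A$ as $j\to\infty$. So the result holds for $1_A$. If $A$ is Borel and increasing, and $A_0\subset A$ is compact, then $A_0+\mathcal K$ is a closed increasing subset of $A$. For $s<s'$ it follows that

$$\Pr\nolimits_{M_s}\{(d,\nu)\in A_0\}\le\Pr\nolimits_{M_{s'}}\{(d,\nu)\in A\}.$$

Inner regularity gives the result for $1_A$. Integration over level sets then gives it for all the stated $F$.

Finally, $M_s\to0$ as $s\to-\infty$, and the laws of $X$ converge in total variation. Thus $\mathbb E_0F=\Phi(-\infty)\le\Phi(0)$. ∎

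### A.2. Proof of Theorem 3.1

Condition on $Y$. Let $Q$ be uniformly distributed on the $n\times m$ matrices with orthonormal columns, and define

$$g(d,Q)=\log\det\{I_m+\tau^{-1}Q^T\operatorname{diag}(d)Q\},\qquad f(\nu)=\sum_j\log(1+\nu_j/\tau).$$

The first sum in (2.3) is the same for $L_0$ and $L_0^*$. Therefore

$$\pi_0=\Pr\nolimits_Q\{g(d,Q)\le f(\nu)\}. \tag{A.2}$$

*Level.* If $B=0$, the law of $X$ is invariant under right rotations. Given $d$, the variable $f(\nu)$ then has the law of $g(d,Q)$.

Almost surely $d_1>d_n$. In that case $g(d,\cdot)$ is nonconstant, as one sees by letting $Q$ span first the initial $m$ coordinates and then the final $m$. It is real analytic on a connected manifold, because $m<n$. Its level sets are therefore null, and its distribution is continuous. By (A.2), $\pi_0$ is uniform on $[0,1]$.

*Power.* The function $g$ is nondecreasing in each $d_i$. By (A.2), so is $F(d,\nu)=1\{\pi_0\le\alpha\}$. We extend $F$ to negative arguments by taking positive parts. By Theorem 2.1, the conditional power $\Phi(s)=\mathbb E_{M_s}F$ is nondecreasing, with $\Phi(-\infty)=\alpha$.

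Suppose that $B\ne0$, so that $M\ne0$. Fix $(W_1,W_2)$ and let $s\to\infty$. Then $d_1\to\infty$ while $\nu$ stays fixed. If $q$ is the first row of $Q$, then

$$g(d,Q)\ge\log(1+d_1|q|^2/\tau)\to\infty\quad\text{almost surely}.$$

Hence $\pi_0\to0$ and $\Phi(\infty)=1$.

The expectation of a bounded function under a Gaussian law is real analytic in the mean, so $\Phi$ is real analytic. A nondecreasing and nonconstant analytic function on $\mathbb R$ is strictly increasing.

Replacing $B$ by $e^{s\Sigma^{-1}}B$ replaces $M$ by $M_s$ for every $Y$. Integrating over $Y$ completes the proof. ∎

### A.3. A lemma on the residual kernel

**Lemma A.1.** *Let $X_1:(m+k)\times p_2$ and $X_2:(m+k)\times m$ together have independent $N(0,\Gamma)$ columns, with $k\ge1$ and $\Gamma$ positive definite. Let $\Pi$ be the orthogonal projection onto $\ker X_2^T$, and define $U$ by (2.2). Then*

$$\tau U\succeq X_1^T\Pi X_1,\qquad \tau U\to X_1^T\Pi X_1\quad\text{as }\tau\downarrow0.$$

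*Moreover, $X_1^T\Pi X_1$ has the law of $Z^TRZ$, where*

$$R=(G^TG)^{1/2}(G^T\Gamma^{-1}G)^{-1}(G^TG)^{1/2}$$

*and $G:(m+k)\times k$ and $Z:k\times p_2$ are independent standard matrices.*

*Proof.* The matrix $\tau(X_2X_2^T+\tau I)^{-1}$ decreases to $\Pi$ as $\tau\downarrow0$. This proves the first two claims.

Write $X_j=\Gamma^{1/2}Z_j$. Then $\ker X_2^T=\Gamma^{-1/2}\ker Z_2^T$. The space $\ker Z_2^T$ is uniform of dimension $k$ and independent of $Z_1$, so in law it is the column space of $G$. Thus $X_1^T\Pi X_1$ has the law of

$$Z_1^TG(G^T\Gamma^{-1}G)^{-1}G^TZ_1.$$

The matrix $Z=(G^TG)^{-1/2}G^TZ_1$ is standard and independent of $G$, which gives the last claim. ∎

### A.4. Proof of Proposition 1

Since $p_2=1$, every $L_\beta$ is a strictly increasing function of the scalar $U$. Let $U^*$ be the version of $U$ computed with $P^*$. Let $\lambda_-<\lambda_+$ be the extreme eigenvalues of $\Sigma_{xx}$.

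Lemma A.1 with $k=1$ shows that, as $\tau\downarrow0$, $\tau U^*$ converges in law to

$$\zeta=Z^2\,\frac{G^TG}{G^T\Sigma_{xx}^{-1}G}.$$

The ratio exceeds $(\lambda_-+\lambda_+)/2$ with positive probability and is independent of $Z\sim N(0,1)$. Comparing exponential tails, we may fix $u$ so large that

$$\Pr(\lambda_-\chi_n^2\ge u)<\Pr(\zeta>u).$$

Let $e$ be a unit eigenvector for $\lambda_-$, and consider first $y=e^Tx$. Then $X_2^Te=0$. The component of $x$ orthogonal to $e$ is independent of $y$, so $X_2$ has rank $n-1$ almost surely. Consequently, as $\tau\downarrow0$,

$$\tau U\to(e^TX_1)^2=|X^Te|^2\sim\lambda_-\chi_n^2.$$

By the portmanteau theorem, for some small $\tau>0$,

$$\Pr(\tau U\ge u)<\Pr(\tau U^*>u)=:\alpha.$$

Now fix $\tau$ and take $y=e^Tx+\varepsilon z$, with an independent $z\sim N(0,1)$. This pair satisfies Assumptions 1 and 2. The variable $U$ is almost surely continuous at $\varepsilon=0$, so the strict inequality persists for small $\varepsilon>0$.

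Given $X_2$, the variable $U^*$ is a positive definite Gaussian quadratic form, so it has a positive density on $(0,\infty)$. Its $1-\alpha$ quantile is therefore $u/\tau$, and the marginal test has power less than $\alpha$. ∎

## Appendix B: Proofs of the asymptotic results

We use three known facts.

**(F1)** ([5], Theorem II.13.) If $N\ge k$, all singular values of a standard $N\times k$ matrix lie in $[\sqrt N-\sqrt k-u,\ \sqrt N+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$.

**(F2)** ([15]; [3], Theorem 4.10.) Let $Z_1,Z_2$ be independent standard $k\times N$ matrices, with $k/N\to\eta\in(0,1)$. The empirical spectral distribution of $Z_1Z_1^T(Z_2Z_2^T)^{-1}$ converges weakly in probability to the law with density

$$g_\eta(\lambda)=\frac{\sqrt{\{4\lambda-(1-\eta)^2(1+\lambda)^2\}_+}}{2\pi\eta\,\lambda(1+\lambda)},\qquad\lambda>0.$$

**(F3)** ([2].) The map $V\mapsto(VV^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm $\|\cdot\|_F$.

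"With high probability" means with probability tending to one as $n\to\infty$.

### B.1. Proof of Theorem 2.2

For a projection $P$ and $0<\theta\le1$, define

$$\Lambda_\theta(X,P)=\frac1\theta\Big[\log\det(\tau I+XX^T)-\log\det\{\tau I+X(I-\theta P)X^T\}\Big].$$

Then $\Lambda_\theta(X,P_y)=-\theta^{-1}\sum_i\log(1-\theta r_i^2)$. This equals $L_0$ at $\theta=1$ and decreases to $L_{-1}$ as $\theta\downarrow0$.

For $-1<\beta<0$, let $\mu_\beta$ be the $\mathrm{Beta}(1+\beta,-\beta)$ law. Comparing power series gives

$$(1-\lambda)^{-1-\beta}=\int(1-\theta\lambda)^{-1}\mu_\beta(d\theta),\qquad 0\le\lambda<1.$$

Integrating in $\lambda$ shows that $L_\beta=\int\Lambda_\theta(X,P_y)\,\mu_\beta(d\theta)$, and likewise for $L_\beta^*$. It therefore suffices to prove both bounds for $\Lambda_\theta$, uniformly in $\theta\in(0,1]$.

*Step 1: the variances.* Put $D=I-\theta P$ and $J_\theta=(\tau I+XDX^T)^{-1}$, so that $J_0=(\tau I+XX^T)^{-1}$. Differentiation and the resolvent identity give

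$$\nabla_X\Lambda_\theta=\frac2\theta(J_0X-J_\theta XD)=2J_\theta XP(I-X^TJ_0X).$$

Both $\|J_0X\|$ and $\|J_\theta XD^{1/2}\|$ are at most $1/(2\sqrt\tau)$, and $0\preceq X^TJ_0X\preceq I$. Use the first expression when $\theta\ge1/2$. When $\theta<1/2$, use the second together with $D\succeq I/2$. In both cases $\|\nabla_X\Lambda_\theta\|\le4/\sqrt\tau$, and hence $\|\nabla_X\Lambda_\theta\|_F\le4/\sqrt t$.

Let $V=\Sigma_{yy}^{-1/2}Y$, and take $O_1=V^T(VV^T)^{-1/2}$ in (2.1). Then

$$M=B\Sigma_{yy}^{1/2}(VV^T)^{1/2},\qquad\|B\Sigma_{yy}^{1/2}\|^2=\|\Omega\|\le\|\Sigma_{xx}\|.$$

In the coordinates (2.1), $P_y$ is a fixed projection. By (F3), $\Lambda_\theta(X,P_y)$ is a $C$-Lipschitz function of the independent standard matrices $V,W_1,W_2$. The Gaussian Poincaré inequality bounds its variance by $C^2$. The same argument, with $M=0$ and covariance $\Sigma_{xx}$, applies to $\Lambda_\theta(X,P^*)$.

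*Step 2: one principal angle at a time.* Condition on $Y$ and $P^*$. The ranges of $P_y$ and $P^*$ have orthonormal bases of principal vectors $e_j$ and

$$e_j^*=\cos\omega_j\,e_j+\sin\omega_j\,f_j,\qquad 1\le j\le p_2.$$

Here the vectors $f_j$ with $\omega_j\ne0$ are orthonormal and orthogonal to the range of $P_y$. The projections

$$P_j=\sum_{i\le j}e_i^*e_i^{*T}+\sum_{i>j}e_ie_i^T$$

lead from $P_0=P_y$ to $P_{p_2}=P^*$.

Fix $j$ with $\omega_j\ne0$, and put

$$D_j=I-e_je_j^T-f_jf_j^T-\theta(P_{j-1}-e_je_j^T),\qquad J=(\tau I+XD_jX^T)^{-1}.$$

We have $0\preceq D_j\preceq I$ and $D_je_j=D_jf_j=0$. Therefore $J$, $Xe_j$ and $Xf_j$ are independent, with

$$Xe_j\sim N(\mu_j,\Sigma),\qquad Xf_j\sim N(0,\Sigma),\qquad\mu_j=BYe_j.$$

Let $K=(Xe_j,Xf_j)^TJ(Xe_j,Xf_j)$, a $2\times2$ matrix. For a unit vector $v\in\mathbb R^2$, define

$$\gamma_v(K)=v^T(I+K)^{-1}v,\qquad h_v(K)=-\theta^{-1}\log\{1-\theta+\theta\gamma_v(K)\}.$$

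The identity $\det\{I+K(I-\theta vv^T)\}=\det(I+K)\{1-\theta+\theta\gamma_v(K)\}$ gives

$$\Lambda_\theta(X,P_{j-1})-\Lambda_\theta(X,P_j)=h_{v_0}(K)-h_{v_j}(K), \tag{B.1}$$

where $v_0=(1,0)^T$ and $v_j=(\cos\omega_j,\sin\omega_j)^T$.

*Step 3: replacing $K$ by its mean.* Condition also on $J$. The mean of $K$ is $\bar K=\operatorname{diag}(a+b,a)$, where $a=\operatorname{tr}(J\Sigma)$ and $b=\mu_j^TJ\mu_j$. Since $\|J\|\le1/\tau$,

$$\mathbb E\|K-\bar K\|_F^2=6\operatorname{tr}\{(J\Sigma)^2\}+6\mu_j^TJ\Sigma J\mu_j\le\frac Cn\Big(1+\frac{|\mu_j|^2}{n}\Big).$$

On the positive semidefinite cone, the derivatives of $\gamma_v$ in a symmetric direction $\Delta$ satisfy

$$|\gamma_v'|\le\gamma_v\|\Delta\|,\qquad|\gamma_v''|\le2\gamma_v\|\Delta\|^2.$$

Also $\gamma_v\le1-\theta+\theta\gamma_v\le1$. Hence $|h_v''|\le3\|\Delta\|^2$, uniformly in $\theta$. By Taylor's formula, replacing $K$ by $\bar K$ changes the conditional mean of (B.1) by at most $Cn^{-1}(1+|\mu_j|^2/n)$.

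We have $\sum_j|\mu_j|^2\le\|BY\|_F^2$, whose mean is $n\operatorname{tr}\Omega\le Cn^2$. The total expected error over all $j$ is therefore at most $C$.

*Step 4: the main term.* The function $\gamma\mapsto-\theta^{-1}\log(1-\theta+\theta\gamma)$ has slope at most $-1$ on $(0,1]$. Thus

$$h_{v_0}(\bar K)-h_{v_j}(\bar K)\ge\gamma_{v_j}(\bar K)-\gamma_{v_0}(\bar K)=\frac{b\sin^2\omega_j}{(1+a)(1+a+b)}.$$

Moreover,

$$a\le\frac{\operatorname{tr}\Sigma}{\tau}\le C,\qquad\frac{|\mu_j|^2}{\tau+\|X\|^2}\le b\le\frac{\|BY\|^2}{\tau}.$$

Since $P_y(I-P^*)P_y=\sum_j\sin^2\omega_j\,e_je_j^T$, we have

$$\sum_j|\mu_j|^2\sin^2\omega_j=\|BY(I-P^*)\|_F^2.$$

Its average over $P^*$ is $(m/n)\|BY\|_F^2$. Summing (B.1) over $j$ and taking all expectations, we obtain

$$\mathbb E\Lambda_\theta(X,P_y)-\mathbb E\Lambda_\theta(X,P^*)\ge c\,\mathbb E\frac{\|BY\|_F^2}{(\tau+\|X\|^2)(1+\|BY\|^2/\tau)}-C.$$

By (F1), $\|X\|^2$ and $\|BY\|^2$ are at most $Cn$ with high probability. The variable $\|BY\|_F^2$ has mean $n\operatorname{tr}\Omega$ and variance $2n\operatorname{tr}\Omega^2\le2n(\operatorname{tr}\Omega)^2$. It is therefore at least $n\operatorname{tr}\Omega/2$ with high probability. The last expectation is at least $c\operatorname{tr}\Omega$ for large $n$, which proves the theorem. ∎

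### B.2. Proof of Theorem 2.3

Multiplying $x$ by $\sqrt t$ turns an example with ridge $1$ into one with ridge $t$. So assume $t=1$ and $\tau=n$. Let $\beta<\infty$ for now, and put $a_\pm=(1\pm\sqrt{c_2})^2$.

*Step 1: the model.* As $\eta\uparrow1$, the function $\eta g_\eta(\lambda)$ increases to $1/\{\pi\sqrt\lambda(1+\lambda)\}$. By monotone convergence,

$$I_\eta:=\eta\int\lambda^\beta g_\eta(\lambda)\,d\lambda\ \uparrow\ \begin{cases}1/\cos(\pi\beta),&\beta<1/2,\\ \infty,&\beta\ge1/2.\end{cases}$$

Using (2.4) when $\beta<1/2$, fix $\eta<1$ such that

$$a_-^\beta I_\eta>a_+^\beta\qquad\text{and}\qquad(1-\eta)c_2<1-c_2. \tag{B.2}$$

Put $k=\lfloor\eta p_2\rfloor$ and $l=m+k-p_2$. For large $n$ we have $0<l<m$ and $l+p_2=m+k\le p_1$. Also $(m-l)/n\to(1-\eta)c_2>0$.

Let $y,w^{(1)},w^{(2)},w^{(3)}$ be independent standard normal vectors of dimensions $p_2$, $l$, $p_2$ and $p_1-m-k$. For $\kappa>1$, define

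$$x=\begin{pmatrix}\kappa\,w^{(1)}\\ \sqrt{\kappa-1}\,y+w^{(2)}\\ w^{(3)}\end{pmatrix}.$$

Then $\Sigma_{xx}=\operatorname{diag}(\kappa^2I,\kappa I,I)$ and $\Sigma=\operatorname{diag}(\kappa^2I,I,I)$, and part (a) is immediate. Below, the constants $c,C,C_0$ may depend on $c_1,c_2,\eta$, but not on $\kappa$.

*Step 2: an upper bound under dependence.* Minimizing a quadratic shows that, for every $v\in\mathbb R^{p_2}$,

$$v^TUv=\min_{b\in\mathbb R^m}\big\{n^{-1}|X_1v-X_2b|^2+|b|^2\big\}. \tag{B.3}$$

Let $W_1^{(1)}$ and $W_2^{(1)}$ consist of the first $l$ rows of $W_1$ and $W_2$. By (F1), with high probability,

- $\|(W_1,W_2)\|\le C\sqrt n$;
- all $l$ singular values of $W_2^{(1)}$ are at least $c\sqrt n$;
- $\|M\|\le\sqrt\kappa\,\|Y\|\le(\sqrt{\kappa a_+}+1)\sqrt n$.

On this event, for every unit vector $v$ there is a $b$ with $W_2^{(1)}b=W_1^{(1)}v$ and $|b|\le C$. For this $b$, the first $l$ coordinates of $W_1v-W_2b$ vanish, so $\Sigma^{1/2}$ leaves that vector unchanged. Hence

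$$|X_1v-X_2b|=|Mv+W_1v-W_2b|\le(\sqrt{\kappa a_+}+C)\sqrt n.$$

By (B.3), with high probability,

$$1+\|U\|\le A:=(\sqrt{\kappa a_+}+C_0)^2. \tag{B.4}$$

*Step 3: a lower bound under independence.* Let $U^*$ be (2.2) computed with $P^*$, and let $u_1^*\ge\dots\ge u_{p_2}^*$ be its eigenvalues. It has the law of $U$ for a sample with independent $N(0,\Sigma_{xx})$ columns.

By (B.3), deleting the third block of rows can only decrease $U^*$. After this deletion, Lemma A.1 applies with $\Gamma=\operatorname{diag}(\kappa^2I_l,\kappa I_{p_2})$. Thus $U^*$ dominates a matrix with the law of $n^{-1}Z^TRZ$.

Split $G$ into its first $l$ rows $G_1$ and its last $p_2$ rows $G_2$. Note that $k/p_2\to\eta<1$ and

$$\big(\sqrt{1-c_2+\eta c_2}-\sqrt{\eta c_2}\big)^2>a_-.$$

By (F1), with high probability, $G^TG\succeq na_-I$ and

$$G^T\Gamma^{-1}G=\kappa^{-1}\big(G_2^TG_2+\kappa^{-1}G_1^TG_1\big)\preceq\kappa^{-1}(1+C/\kappa)\,G_2^TG_2.$$

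On this event, each ordered eigenvalue of $R/n$ is at least the corresponding eigenvalue of

$$\frac{\kappa a_-}{1+C/\kappa}\,(G_2^TG_2)^{-1}.$$

The two eigenbases can be aligned by an orthogonal matrix depending only on $G$. Multiplying $Z$ by that matrix leaves it standard and independent of $G$.

The nonzero eigenvalues of $Z^T(G_2^TG_2)^{-1}Z$ are those of the $F$-matrix $ZZ^T(G_2^TG_2)^{-1}$. Apply (F2) to bounded truncations of $\lambda^\beta$. For every $\varepsilon>0$, with high probability,

$$\frac1{p_2}\sum_{i\le p_2}(1+u_i^*)^\beta\ge\Big(\frac{\kappa a_-}{1+C/\kappa}\Big)^\beta(I_\eta-\varepsilon). \tag{B.5}$$

*Step 4: comparison.* By (B.2), choose $\varepsilon$ with $a_-^\beta(I_\eta-\varepsilon)>a_+^\beta$. For all sufficiently large $\kappa$, the right side of (B.5) then exceeds $A^\beta$.

By (2.2), $L_\beta=\beta^{-1}\{\operatorname{tr}(I+U)^\beta-p_2\}$, and likewise for $L_\beta^*$. So (B.4) and (B.5) prove part (b) with $\ell_n=p_2(A^\beta-1)/\beta$.

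For $\beta=\infty$, use the model constructed for $\beta=1$. The same two bounds give $1+\|U\|\le A<1+u_1^*$ with high probability. Part (b) follows with $\ell_n=1-1/A$. ∎

### B.3. Proof of Theorem 4.1

In both parts we use the identity $\mathbb E\pi_\beta=\Pr(L_\beta^*\ge L_\beta)$.

(a) Let $\ell_n=(\mathbb EL_\beta+\mathbb EL_\beta^*)/2$. Theorem 2.2 and Chebyshev's inequality give $\Pr(L_\beta^*<\ell_n<L_\beta)\to1$. The critical value of the marginal test is eventually at most $\ell_n$, and $\pi_\beta\to0$ in probability. Both powers tend to one.

(b) Take $\ell_n$ from Theorem 2.3. The critical value of the marginal test is eventually at least $\ell_n$, while $\Pr(L_\beta>\ell_n)\to0$. Also $\pi_\beta\to1$ in probability. Both powers tend to zero. ∎
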